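# Direct Pattern Sampling from Information Gain and Other Quality Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, for a broad class of pattern quality measures, which of them can serve as the distribution of a polynomial time pattern sampler. Existing direct samplers draw from products of frequencies, which are only proxies for the measures by which patterns are judged. We show that information gain itself can be sampled exactly, in expected polynomial time and linear space. More generally, we consider measures of the frequencies in a fixed number of data portions. We assume that their non-zero values lie in a polynomial range and that their zero set is a finite union of convex and algebraic sets. For these we prove a dichotomy under uniform singleton priors. If the zero set has a *threshold*, a simple geometric feature, then even approximate sampling in polynomial time is impossible unless NP = RP. Otherwise exact sampling takes expected polynomial time and linear space. With arbitrary multiplicative priors, the second case takes quasi-polynomial time. For some measures this is necessary under the randomized exponential time hypothesis.

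**Keywords:** Local patterns, Sampling, Information gain, Dichotomy

## 1. INTRODUCTION

This paper studies how to draw local patterns with probability proportional to the very measure that is later used to rate them. Boley, Moens, and Gärtner [5] score their supervised pattern collections by information gain ($\mathsf{ig}$). They draw these collections, however, from 17 distributions that are products of singleton priors, frequencies, and negative frequencies. Such a product cannot vanish on just those patterns that are equally frequent in both classes, and the discrepancy can be drastic.

For instance, let the positive data records be $A,B$ and the negative ones $A,C$, where $A,B,C$ are disjoint and $|B|=|C|=2$. Among the sets with at least two elements, only $B$ and $C$ have positive information gain. Each of the 17 distributions returns one of them with probability exponentially small in $|A|$, so adding a rejection step does not help. Hence we ask: can one sample directly from

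$$\mathcal F(F)\propto \mathsf{ig}(F)\,, \tag{1}$$

and what property of a quality measure decides whether this is possible?

### 1.1 Approaches to Pattern Sampling

Two-step procedures [4, 5] first draw a tuple of data records and then a pattern compatible with it. They are exact, but tied to the product form. Later multi-step procedures handle further constraints and pattern languages (see [2] and its references). Markov chain methods [1] accept general measures, but have no polynomial convergence guarantee. Flexics [6] accepts black-box measures and guarantees approximately correct probabilities. It relies on a constraint solver that may take exponential time.

On the negative side, approximately counting frequent sets is intractable [3], and so is almost uniform sampling of accurate rules [13]. A related counting problem is the total variation distance between two mixtures of product distributions. The recent algorithms of Feng et al. [7] for it are exponential in the number of components, which correspond to our data records.

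To our knowledge, there has been neither a polynomial time sampler for Eq. (1) nor a criterion that separates tractable from intractable measures.

### 1.2 Outline and Contributions

We show that tractability is governed by *where a measure vanishes*. Our measures depend on the frequencies in a fixed number of data portions and have non-zero values in a polynomial range (Section 2). If the zero set is a finite union of convex and algebraic sets, we obtain a complete classification under uniform priors, assuming NP ≠ RP (Section 3). The hard measures are those that vanish on an interval of a monotone line and become positive further along it, up to one boundary exception. For example, information gain is tractable, whereas information gain restricted to positively correlated patterns is not.

All other measures in the class are sampled by a two-step procedure that is run on a derived family of sets (Section 4). It is polynomial for priors bounded away from zero and quasi-polynomial for arbitrary priors. For algebraic zero sets, signed tuple weights give polynomial time for all priors (Section 5). In particular, for $m$ records over $n$ singletons and input size $N$, we sample from Eq. (1) in expected time $O(m^2nN)$ and space $O(N)$. Section 6 contains the lower bounds.

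Several tools are borrowed. The correction for overlapping sets is due to Karp, Luby, and Madras [10]. Lemma 1 is a biased, real-valued version of a bound of Karpinski and Luby [11]. Squaring a signed mixture to make it tractable is used in probabilistic modeling [12], and amplifying optimal solutions by gadgets is standard in hardness proofs for sampling [9].

## 2. PRELIMINARIES

We write $[\,\cdot\,]$ for the indicator of a statement and $\mathcal P(A)$ for the power set of $A$. Vectors are compared coordinate-wise. Our algorithms count arithmetic operations and biased coin flips at unit cost, and they measure space in stored numbers. The lower bounds concern ordinary randomized algorithms.

### 2.1 Quality Measures

As in [5], a **dataset** $\mathcal D$ is a multiset of $m\ge2$ **records**, each a subset of a set $E$ of $n\geq 2$ **singletons**. The **input size** is $N=m+n+\sum_{D\in\mathcal D}|D|$. The **patterns** are the sets $F\subseteq E$ with $|F|\ge2$.

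The input specifies $r$ non-empty **portions** $\mathcal D_1,\dots,\mathcal D_r\subseteq\mathcal D$, typically the classes. The **profile** $f(F)$ of a set $F$ has the coordinates

$$f_i(F)=\frac1{|\mathcal D_i|}\sum_{D\in\mathcal D_i}[F\subseteq D]\,.$$

It lies in $Q=(\mathbb Q\cap[0,1])^r$, and $F\subseteq G$ implies $f(F)\ge f(G)$.

A **quality measure** $\varphi$, for a fixed $r$, assigns to each pattern a value $\varphi(F)\in[0,1]$ that depends only on $f(F)$ and the portion sizes. We require a fixed **zero set** $Z\subseteq Q$ and a constant $\kappa$ such that

$$\varphi(F)=0\ \text{ if } f(F)\in Z,\qquad \varphi(F)\ge m^{-\kappa}\ \text{ otherwise.}$$

Given the support counts and portion sizes, evaluating $\varphi$ and testing membership in $Z$ must take time polynomial in $m$ and space $O(m)$.

Positive **priors** $b(e)$, $e\in E$, are extended to sets by $b(F)=\prod_{e\in F}b(e)$ and to families of sets by summation. They are **uniform** if all $b(e)=1$. To **sample from $\varphi$** means to return a pattern with probability proportional to $b(F)\varphi(F)$, provided that some pattern has positive quality.

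### 2.2 Sparse Set Functions

A function $h\colon\mathcal P(A)\to\mathbb R$ is **$M$-sparse** if

$$h(G)=\sum_B a_B\,[G\subseteq B]$$

with at most $M$ sets $B\subseteq A$. Sparsity is preserved under restriction: if $T,A'\subseteq A$ are disjoint, then $G\mapsto h(T\cup G)$ is $M$-sparse on $\mathcal P(A')$.

If $P$ is a polynomial of degree at most $d$, multiplying out shows that $G\mapsto P(f(G))$ is $(m+1)^d$-sparse. Each of its sets $B$ is an intersection of at most $d$ records, the empty intersection being $E$.

A sparse function that is non-zero at the top is non-zero often.

**Lemma 1.** *Let $h$ be $M$-sparse on $\mathcal P(A)$ with $h(A)\ne0$. Let $0<\beta\le1/2$ and $\gamma=\log_2(1/\beta)$. If $\boldsymbol G$ contains each element of $A$ independently with probability at least $\beta$, then $\mathbb P[h(\boldsymbol G)\neq0]\ge M^{-\gamma}$.*

*Proof.* An element with probability $p\geq\beta$ can be included outright with probability $(p-\beta)/(1-\beta)$, and otherwise with probability $\beta$. Conditioning on the elements included outright preserves the hypotheses. So assume that all probabilities equal $\beta$.

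We use induction on $|A|$, the case $A=\emptyset$ being trivial. Pick $e\in A$ and let $A'=A\setminus\{e\}$. Split the terms of $h$ according to whether $e\in B$. This gives functions $h_0,h_1$ on $\mathcal P(A')$, with at most $M$ terms in total, such that

$$h(G\cup\{e\})=h_0(G),\qquad h(G)=h_0(G)+h_1(G)\,.$$

In particular $h_0(A')=h(A)\ne0$. If also $h(A')\neq0$, the induction hypothesis applies for both outcomes of $e$ and we are done.

Otherwise $h_1(A')=-h_0(A')\ne0$. One of the two functions, say $h_j$, has at most $M/2$ terms. Whenever $h_j(G)\ne0$, at least one of $h(G)$ and $h(G\cup\{e\})$ is non-zero. Each outcome of $e$ has probability at least $\beta$. By induction, the probability in question is thus at least $\beta(M/2)^{-\gamma}=M^{-\gamma}$. □

## 3. CLASSIFICATION OF MEASURES

In this section we define the property that separates easy from hard measures, state the dichotomy, and apply it to common measures.

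### 3.1 Thresholds

A subset of $Q$ is **convex** if it is closed under rational convex combinations. It is **algebraic** if it is the set of common zeros in $Q$ of finitely many integer polynomials. We call $Z$ **tame** if it is a finite union of convex and algebraic **pieces**. This covers all convex measures, and all measures whose zero set is a Boolean combination of linear inequalities.

The **degree** $d\geq 1$ of a tame set is a sum over its pieces. A convex piece contributes 1, and an algebraic piece contributes the largest degree of its polynomials.

For $v\in Q$ define the convex sets

$$v^\uparrow=\{x\in Q: x\ge v\},\qquad v^\downarrow=\{x\in Q: x\le v,\ \text{and } x_i=1\text{ whenever }v_i=1\}\,.$$

A **threshold** of $Z$ is a pair $(z,v)$ with $v\in Q\setminus Z$ and $z\in v^\uparrow\cup v^\downarrow$ such that, for some $\varepsilon>0$,

$$z+\tau(v-z)\in Z\quad\text{for all rational }\tau\in[0,\varepsilon]\,.$$

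The extra condition in $v^\downarrow$ is the boundary exception mentioned above. It reflects that demanding frequency 1 in a portion is harmless, because this merely deletes singletons.

**Theorem 2.** *Let $\varphi$ be a quality measure with tame zero set $Z$.*

*(a) If $Z$ has no threshold, one can sample exactly from $\varphi$ in space $O(N)$. The expected time is polynomial in $N$ if the priors are bounded below by a positive constant, and $N^{O(\log m)}$ for arbitrary priors.*

*(b) If $Z$ has a threshold and NP ≠ RP, no expected polynomial time algorithm samples from $\varphi$ within total variation distance $1/2$, even for uniform priors.*

Part (a) is proved as Proposition 6 and part (b) as Proposition 9.

### 3.2 Examples

Table 1 applies the theorem to measures for two classes. An algebraic set never has a threshold, because a polynomial that vanishes at infinitely many points of a line vanishes on all of it.

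| measure | zero set | threshold $(z,v)$ |
|---|---|---|
| $\mathsf{ig}$, $\ \chi^2/m$, $\ \lvert x_1-x_2\rvert$ | $x_1=x_2$ | none |
| discriminativity $x_1(1-x_2)$ | $x_1=0$ or $x_2=1$ | none |
| $[x_1=1]\,(1-x_2)$ | $x_1<1$ or $x_2=1$ | none |
| $[x\notin S]$, $S$ a rational segment of negative slope | $S$ | none |
| $\mathsf{ig}\cdot[x_1>x_2]$, $\ \max(x_1-x_2,0)$ | $x_1\le x_2$ | $(\frac12,1),(\frac12,0)$ |
| jumping emerging $x_1[x_2=0]$ | $x_1=0$ or $x_2>0$ | $(\frac12,1),(\frac12,0)$ |
| contrast $[\,\lvert x_1-x_2\rvert\ge\theta\,]$ | $\lvert x_1-x_2\rvert<\theta$ | $(1,1),(1,0)$ |
| frequent $[x_1\ge\theta]$ | $x_1<\theta$ | $(0,0),(\theta,0)$ |

**Table 1:** Measures of the profile $(x_1,x_2)$, with rational $0<\theta<1$. Under uniform priors the first four rows are tractable and the last four are NP-hard to sample. On a given dataset, $x_1-x_2$ is proportional to the weighted relative accuracy.

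## 4. ANCHORED SAMPLING

Throughout this section, $Z$ is tame of degree $d$ and has no threshold, and $M=(m+1)^d$. The idea is to cover all patterns of positive quality by a few intervals of the subset lattice, in each of which such patterns are common. Both properties come from the following fact.

**Lemma 3.** *Let $v\in Q\setminus Z$ and $C\in\{v^\uparrow,v^\downarrow\}$. There is a polynomial $P$ of degree at most $d$ that vanishes on $Z\cap C$ and has $P(v)\ne0$.*

*Proof.* We take a product with one factor per piece $Z'$. If $Z'$ is algebraic, one of its polynomials is non-zero at $v$. If $Z'$ is convex and $v$ is not in the affine hull of $Z'\cap C$, a polynomial of degree at most 1 will do.

In the remaining case, $v=\sum_{j=1}^k\lambda_jz_j$ with $z_j\in Z'\cap C$ and rational $\lambda_j$ that sum to 1. The centroid $z$ of the $z_j$ lies in $Z'\cap C$. The point $z+\tau(v-z)$ has the coefficients $(1-\tau)/k+\tau\lambda_j$, which are non-negative for small $\tau\geq 0$. So $(z,v)$ is a threshold, a contradiction. □

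### 4.1 Anchors

Let $p_e=b(e)/(1+b(e))$. The construction has a parameter $\beta$, which is either

$$\beta_0=\min\{1/2,\ \min_ep_e\}\qquad\text{or}\qquad 1/n\,.$$

The **light** singletons are $\Lambda=\{e:p_e<\beta\}$. The first choice gives $\Lambda=\emptyset$, and for either choice

$$\prod_{e\in\Lambda}(1-p_e)\ge(1-1/n)^n\ge1/4\,. \tag{2}$$

Put $t=2$ if $\Lambda=\emptyset$, and $t=2+\lfloor\log_2M\rfloor$ otherwise.

For $I\subseteq\{1,\dots,r\}$, let $K_I$ be the intersection of all records in the portions $\mathcal D_i$ with $i\in I$, where $K_\emptyset=E$. Let $\mathcal A$ be the list, with repetitions, of the $2^rM$ sets $K_I\cap D_1\cap\dots\cap D_d$ in which each $D_j$ is a record or $E$.

An **anchor** is a pair $a=(T,A)$, where $T\subseteq E$ has size between 2 and $t$, and $A$ is an entry of $\mathcal A$. There are at most $\Gamma=2^rMn^t$ anchors. The **top** and the **box** of $a$ are

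$$U_a=T\cup(A\setminus\Lambda),\qquad \mathcal B_a=\{G:\ T\subseteq G\subseteq U_a\cup\Lambda\}\,.$$

The anchor is **active** if $f(U_a)\notin Z$. All members of a box are patterns, and

$$b(\mathcal B_a)=b(T)\prod_{e\in(U_a\cup\Lambda)\setminus T}(1+b(e))\,.$$

To draw from $\mathcal B_a$ according to $b$, start with $T$ and add each $e\in(U_a\cup\Lambda)\setminus T$ independently with probability $p_e$.

**Lemma 4.** *Every pattern $F$ of positive quality lies in the box of an active anchor.*

*Proof.* We first remove most light singletons from $F$ and then add non-light ones, staying outside $Z$ in both moves.

*Removing.* Choose $S\subseteq F$ with $|S|=2$ and put $F_0=S\cup(F\setminus\Lambda)$. Let $P$ be given by Lemma 3 for $v=f(F)$ and $v^\uparrow$. The function $h(G)=P(f(F_0\cup G))$ on $\mathcal P(F\setminus F_0)$ is $M$-sparse and non-zero at $F\setminus F_0$.

Choose an inclusion-minimal $T'$ with $h(T')\ne0$. On $\mathcal P(T')$, the function $h$ is non-zero only at $T'$. Lemma 1 with probability $1/2$ therefore gives $2^{-|T'|}\ge1/M$. Since also $T'\subseteq\Lambda$, the set $T=S\cup T'$ has size between 2 and $t$.

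Let $G_0=F_0\cup T'=T\cup(F\setminus\Lambda)$ and $w=f(G_0)$. Then $w\in v^\uparrow$ and $P(w)\ne0$, so $w\notin Z$.

*Adding.* Let $I=\{i:w_i=1\}$, so that $G_0\subseteq K_I$, and put $W=K_I\setminus(\Lambda\cup G_0)$. For every $H\subseteq W$ we have $f(G_0\cup H)\in w^\downarrow$.

Let $P'$ be given by Lemma 3 for $w$ and $w^\downarrow$. The function $h'(H)=P'(f(G_0\cup H))$ on $\mathcal P(W)$ is a linear combination of indicators $[H\subseteq A'\cap W]$, where $A'\supseteq G_0$ is an intersection of at most $d$ records. Collect equal terms. Since $h'(\emptyset)\ne0$, some coefficient is non-zero.

Among the sets $A'\cap W$ with non-zero coefficient, choose an inclusion-maximal one. The value of $h'$ at this set equals its coefficient. Hence $G_0\cup(A'\cap W)$ has its profile outside $Z$.

Finally let $A=A'\cap K_I$, which is an entry of $\mathcal A$. As $F\setminus\Lambda\subseteq G_0\subseteq A$, we have

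$$G_0\cup(A'\cap W)=G_0\cup(A\setminus\Lambda)=T\cup(A\setminus\Lambda)\,.$$

So $(T,A)$ is active, and its box contains $F$. □

**Lemma 5.** *If $a$ is active and $\boldsymbol G$ is drawn from $\mathcal B_a$ according to $b$, then $\mathbb P[\varphi(\boldsymbol G)>0]\ge M^{-\gamma}/4$, where $\gamma=\log_2(1/\beta)$.*

*Proof.* Let $a=(T,A)$. By Eq. (2), with probability at least $1/4$ no light singleton is added to $T$. Conditioned on this, $\boldsymbol G=T\cup\boldsymbol H$, where $\boldsymbol H$ contains each element of $U_a\setminus T$ independently with probability at least $\beta$.

Let $P$ be given by Lemma 3 for $v=f(U_a)$ and $v^\uparrow$. Lemma 1, applied to $H\mapsto P(f(T\cup H))$, shows that $P(f(\boldsymbol G))\neq0$ with conditional probability at least $M^{-\gamma}$. Because $f(\boldsymbol G)\in v^\uparrow$, this event implies $f(\boldsymbol G)\notin Z$. □

### 4.2 Algorithm

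We can now run the two-step procedure with active anchors in place of record tuples, followed by a rejection step. The polynomials of Lemma 3 appear only in the analysis and are never computed.

---

**Algorithm 1** Anchored Sampling

**Require:** portions $\mathcal D_1,\dots,\mathcal D_r$, priors $b$, parameter $\beta$
**Returns:** random pattern $\boldsymbol F$ with probability proportional to $b(F)\varphi(F)$

1. **if** no anchor is active **then** report that all patterns have quality 0 and stop
2. **draw** an active anchor $\boldsymbol a$ with probability proportional to $b(\mathcal B_a)$
3. **draw** $\boldsymbol F\in\mathcal B_{\boldsymbol a}$ according to $b$
4. **compute** the number $c(\boldsymbol F)$ of active anchors whose box contains $\boldsymbol F$
5. with probability $\varphi(\boldsymbol F)/c(\boldsymbol F)$ **return** $\boldsymbol F$; otherwise **go to** 2

---

**Proposition 6.** *Algorithm 1 is correct and needs space $O(N)$. Its expected time is at most $m^\kappa M^\gamma\Gamma^2N^{O(1)}$. In particular, Theorem 2(a) holds.*

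*Proof.* Line 1 is correct by Lemma 4, and because the top of an active anchor is a pattern of positive quality.

Let $B$ be the sum of $b(\mathcal B_a)$ over all active anchors. One round proposes $F$ with probability $c(F)b(F)/B$. By Lemma 4, $c(F)\geq1$ whenever $\varphi(F)>0$. So the round returns $F$ with probability exactly $b(F)\varphi(F)/B$, as required.

The heaviest active box has weight at least $B/\Gamma$. By Lemma 5, its patterns alone give each round a success probability of at least $m^{-\kappa}M^{-\gamma}/(4\Gamma)$.

Lines 1, 2, and 4 each take one pass through the anchors, using weighted reservoir sampling in line 2. The anchors can be generated one at a time, each in polynomial time and space $O(N)$. This proves the stated bounds.

If the priors are bounded below by a constant, choose $\beta=\beta_0$. Then $\gamma=O(1)$ and $t=2$. For arbitrary priors choose $\beta=1/n$. Then $M^\gamma=n^{\log_2M}$ and $\Gamma\le2^rMn^{2+\log_2M}$, which are both $N^{O(\log m)}$. □

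*Remark 1.* The additive priors $\sigma(F)=\sum_{e\in F}b(e)$ of [5] can be handled in polynomial time without any lower bound on $b$. Use the anchors for uniform priors and multiply the weight of each box by $\sigma(U_a)$. Accept with probability $\sigma(F)\varphi(F)/\sum_a\sigma(U_a)$, where the sum is over the active boxes that contain $F$. Lemma 1 still applies after conditioning on the presence of the heaviest singleton of $U_a$, and then $\sigma(F)\ge\sigma(U_a)/n$. So the bound on the number of rounds grows by a factor of at most $2n$.

## 5. SIGNED TUPLE WEIGHTS

For algebraic zero sets there is a second sampler, which is polynomial for all priors. It gives up Step 1 of the two-step framework and keeps only the sequential selection of Step 2. This allows tuples to have negative weights.

### 5.1 Algebraic Zero Sets

Suppose that $V(F)=\sum_jc_j[F\subseteq A_j]$ is non-negative on all sets, where the $c_j$ may have either sign. For disjoint $X,Y\subseteq E$, let $\mu(X,Y)$ be the sum of $b(F)V(F)$ over all patterns $F\supseteq X$ that are disjoint from $Y$. The corresponding sum over all *sets* equals

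$$b(X)\sum_{j:\,X\subseteq A_j}c_j\prod_{e\in A_j\setminus(X\cup Y)}(1+b(e))\,. \tag{3}$$

We obtain $\mu(X,Y)$ by subtracting the terms of the at most $n+1$ sets of size less than 2. In particular, $\mu(\emptyset,\emptyset)=0$ reveals that $V$ vanishes on all patterns.

Otherwise, start with $X=Y=\emptyset$ and visit each $e\in E$ once. Add $e$ to $X$ with probability $\mu(X\cup\{e\},Y)/\mu(X,Y)$, and to $Y$ otherwise. These ratios are probabilities because $V\ge0$. Their product telescopes, so the final $X$ is drawn exactly according to $b(F)V(F)$.

**Proposition 7.** *If the zero set of a quality measure $\varphi$ is algebraic, one can sample exactly from $\varphi$ in expected polynomial time and space $O(N)$ for arbitrary priors.*

*Proof.* Let $Z$ be defined by integer polynomials $P_1,\dots,P_k$ of degree at most $d$, and put $V(F)=\sum_jP_j(f(F))^2$. This function is a signed sum over tuples of at most $2d$ records, whose terms can be generated one at a time. It vanishes exactly when $f(F)\in Z$.

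The denominator of $P_j(f(F))$ divides $(\prod_i|\mathcal D_i|)^d\le m^{rd}$. So all non-zero values of $V$ lie between $m^{-2rd}$ and a constant. Draw $F$ according to $bV$ and accept it with probability $m^{-2rd}\varphi(F)/V(F)$. This number is at most 1 and at least of order $m^{-2rd-\kappa}$. □

### 5.2 Information Gain

Let the portions be the classes, whose number may now be part of the input. Write $\pi_i=|\mathcal D_i|/m$, and let $\bar f=\sum_i\pi_if_i$ be the overall frequency. Information gain is the mutual information between the label of a random record and the event that it contains $F$. In natural units, and with KL denoting the divergence between Bernoulli distributions,

$$\mathsf{ig}(F)=\sum_i\pi_i\,\mathrm{KL}\big(f_i(F)\,\|\,\bar f(F)\big)\,.$$

As proposal we use the variance of the class frequencies, which is a signed sum over pairs of records:

$$V(F)=\sum_i\pi_i\big(f_i(F)-\bar f(F)\big)^2=\sum_{D,D'\in\mathcal D}\left(\frac{[\,l(D)=l(D')\,]}{m\,|\mathcal D_{l(D)}|}-\frac1{m^2}\right)[F\subseteq D\cap D']\,.$$

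Here $l(D)$ is the class of $D$.

**Proposition 8.** *For any number of classes and arbitrary priors, one can sample exactly from $\mathsf{ig}$ in expected time $O(m^2nN)$ and space $O(N)$. The same holds for the $\chi^2$ statistic.*

*Proof.* If $\bar f\in\{0,1\}$, then $\mathsf{ig}=V=0$, and $\chi^2$ is defined to be 0. Otherwise $\bar f(1-\bar f)\ge1/(2m)$. Pinsker's inequality and the bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ then give

$$2V\ \le\ \mathsf{ig}\ \le\ \frac{V}{\bar f(1-\bar f)}=\frac{\chi^2}{m}\ \le\ 2mV\,. \tag{4}$$

Draw $F$ according to $bV$ and accept it with probability $\mathsf{ig}(F)/(2mV(F))$. By Eq. (4) this number lies in $[1/m,1]$. The same is true with $\chi^2/m$ in place of $\mathsf{ig}$. So at most $m$ proposals are needed in expectation.

Each proposal evaluates Eq. (3) at most $n+1$ times. One evaluation takes time $O(mN)$: for each record $D'$, mark its elements and scan the dataset. The values of $V$ on the sets of size less than 2 are computed once, in time $O(nN)$. □

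Non-zero values of $V$ are at least $m^{-4}$. Hence Eq. (4) also confirms that $\mathsf{ig}$ and $\chi^2/m$ satisfy the range condition of Section 2.1.

## 6. LOWER BOUNDS

In the previous sections we sampled from tame measures without thresholds. We now show that thresholds are a real obstruction, and that the quasi-polynomial bound for arbitrary priors cannot be improved in general. All datasets in this section consist of disjoint portions.

### 6.1 Thresholds

The idea is to build a dataset whose profiles all lie on the line through the threshold. The position on that line then counts edges of a graph.

**Proposition 9.** *Let $\varphi$ be a quality measure whose zero set, tame or not, has a threshold. If an expected polynomial time algorithm samples from $\varphi$ within total variation distance $1/2$ under uniform priors, then NP = RP.*

*Proof.* Fix a threshold $(z,v)$ with its $\varepsilon$, and a positive integer $q$ such that $qz$ and $qv$ are integral. Suppose we are given sets $R_1,\dots,R_g\subseteq E$. Put $J=g\max\{q,\lceil1/\varepsilon\rceil\}$ and

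$$x^{(j)}=z+\tfrac jJ(v-z)\quad(0\le j\le J),\qquad \delta_i=|v_i-z_i|/J\,.$$

Compute the least $j^*$ with $x^{(j^*)}\notin Z$. It exists because $x^{(J)}=v$, and it satisfies $j^*>\varepsilon J\ge g$.

Let $y$ be one of the $x^{(j)}$ with $y+g\delta\le(1,\dots,1)$. Form portion $i$ from $qJy_i$ copies of $E$ and $qJ\delta_i$ copies of each $R_j$, and pad it with empty records to size $qJ$. Then $m=rqJ=O(g)$, and every pattern has the profile

$$f(F)=y+s(F)\,\delta,\qquad s(F)=|\{j:F\subseteq R_j\}|\,.$$

In both cases below we start from a graph with $\nu$ vertices and at least one edge. The set $E$ consists of one block of $\ell$ singletons per vertex.

*Case $z\in v^\downarrow$.* Here $x^{(j+1)}=x^{(j)}+\delta$. We decide whether the graph has a $k$-clique. For each edge, let $R_j$ be $E$ without the blocks of its two endpoints. We may assume $2\le k\le\nu-2$ and $\binom k2\le g$.

Take $y=x^{(j^*-\binom k2)}$. This choice is admissible. Indeed, if $\delta_i>0$ then $v_i<1$ by the definition of $v^\downarrow$, and so

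$$y_i+g\delta_i\le(1-1/q)+g/J\le1\,.$$

By the choice of $j^*$, a pattern has quality 0 if $s(F)<\binom k2$, and positive quality if $s(F)=\binom k2$.

Let $S(F)$ be the set of vertices whose block is disjoint from $F$. Then $s(F)$ is the number of edges inside $S(F)$. A given vertex set $S$ arises from exactly $(2^\ell-1)^{\nu-|S|}$ sets $F$.

If a $k$-clique exists, the patterns for which $S(F)$ is a $k$-clique have total quality at least $m^{-\kappa}(2^\ell-1)^{\nu-k}$. All other patterns of positive quality have $|S(F)|>k$, so their total quality is at most $2^\nu(2^\ell-1)^{\nu-k-1}$. As $m$ does not depend on $\ell$, we can choose $\ell=O(\nu+\log m)$ with $2^\ell-1\ge3\cdot2^\nu m^\kappa$. An exact sample then reveals a $k$-clique with probability at least $3/4$.

*Case $z\in v^\uparrow$.* Here $x^{(j-1)}=x^{(j)}+\delta$. We find a maximum independent set. Put $\ell=\nu+2$. Let the $R_j$ be the sets $E\setminus\{e,e'\}$, where $e$ and $e'$ lie in the blocks of adjacent vertices.

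Take $y=x^{(j^*)}$, which is admissible because $y+g\delta=x^{(j^*-g)}\in Q$. A pattern has positive quality if and only if $s(F)=0$, and all such patterns have the same quality.

Now let $S(F)$ be the set of vertices whose block is not contained in $F$. Then $s(F)=0$ if and only if $S(F)$ is independent. An independent set $S$ arises from exactly $(2^\ell-1)^{|S|}$ sets $F$. All of them are patterns, because $S$ omits a vertex. Since $2^\ell-1\ge3\cdot2^\nu$, an exact sample reveals a maximum independent set with probability at least $3/4$.

In both cases the assumed sampler succeeds with probability at least $1/4$. If we abort it after eight times its expected time bound, it still succeeds with probability at least $1/8$. A clique or independent set of a given size can be verified, so NP = RP. □

### 6.2 Small Priors

The randomized exponential time hypothesis (ETH) implies that no bounded-error algorithm decides 3-colorability of graphs with $\nu$ vertices in time $2^{o(\nu)}$ [8].

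**Proposition 10.** *Let $r=4$, and let $\varphi$ be the indicator of the complement of*

$$Z=\{x_1=x_2\}\ \cup\ \{x_3+x_4=1/2,\ x_3>0\}\,.$$

*Then $Z$ is tame and has no threshold. Under randomized ETH, no algorithm samples from $\varphi$ for arbitrary rational priors within total variation distance $1/2$ in expected time $N^{o(\log N)}$.*

*Proof.* Both pieces are convex. For a threshold $(z,v)$, the line through $z$ and $v$ would have infinitely many points in one piece. If this is the first piece, then $v_1=v_2$. If it is the second, then $x_3+x_4$ is constant on the line. Since $z$ and $v$ are comparable, $x_3$ and $x_4$ are then constant as well. Either way $v\in Z$, so there is no threshold.

Given a graph with $\nu\geq2$ vertices, split its vertices into $k=\lceil\sqrt\nu\,\rceil$ groups of size at most $k$. Let $E$ be the disjoint union of the parts $E_1,\dots,E_k$, where $E_i$ is the set of all 3-colorings of group $i$. Two singletons from different parts are *compatible* if together they color their two groups properly. A *transversal* contains exactly one singleton from each part. Thus the proper colorings of the graph are the transversals whose pairs are all compatible.

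*Portions 1 and 2.* For each $S\subseteq\{1,\dots,k\}$, put the record $E\setminus\bigcup_{i\in S}E_i$ into $\mathcal D_1$ if $|S|$ is even and into $\mathcal D_2$ otherwise. Then

$$f_1(F)-f_2(F)=2^{1-k}\prod_{i=1}^k\big(1-[F\cap E_i=\emptyset]\big)\,,$$

so only patterns that meet every part can have positive quality.

*Portions 3 and 4.* Let $g$ be the number of pairs $e\in E_i$, $e'\in E_j$ with $i<j$. For each of them form the record $(E\setminus(E_i\cup E_j))\cup\{e,e'\}$. Put it into $\mathcal D_4$ if the pair is compatible and into $\mathcal D_3$ otherwise. Add $g-\binom k2$ copies of $E$ to $\mathcal D_4$, and pad both portions with empty records to size $2g$.

A transversal lies in exactly the $\binom k2$ pair records that belong to its own pairs. So it has $f_3+f_4=1/2$, and it has positive quality if and only if $f_3=0$, that is, if and only if it is a proper coloring.

Give every singleton the prior $\eta=1/(6n^{k+1})$. A proper coloring has weight $\eta^k$. Any other pattern of positive quality is a transversal together with a non-empty set of further singletons. These patterns have total weight at most

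$$n^k\eta^k\big((1+\eta)^n-1\big)\le 2n^{k+1}\eta^{k+1}=\eta^k/3\,.$$

If the graph is 3-colorable, an exact sample is therefore a proper coloring with probability at least $3/4$. Since $N=2^{\Theta(k)}$, a sampler as in the statement would find one with constant probability in time $2^{o(k^2)}=2^{o(\nu)}$. □

## 7. DISCUSSION

The restriction of direct pattern sampling to products of frequencies is not inherent. Information gain and $\chi^2$ can be sampled exactly in polynomial time and linear space. For measures with a tame zero set and a polynomial range, thresholds are the only obstruction under uniform priors. This has a practical reading. Multiplying by a smooth preference for one class, bounded away from zero, leaves the zero set unchanged and keeps a measure tractable. Discarding all patterns that favor the other class makes information gain NP-hard to sample.

Tameness cannot simply be dropped from Theorem 2(a). The parabolic arc $Z=\{(\tau,\tau^2)\in Q:\tau<1/2\}$ contains no segment and so has no threshold. Yet if $\mathcal D_2$ consists of the intersections of all ordered pairs of records of $\mathcal D_1$, then $f_2=f_1^2$. Sampling from the indicator of the complement of $Z$ then amounts to sampling the sets with $f_1\ge1/2$, which is hard by Proposition 9. A classification of all semi-algebraic zero sets must therefore take curved thresholds into account, and it remains open.

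It is also open which threshold-free measures stay polynomial under arbitrary priors, since Propositions 7 and 10 show that both behaviors occur. Finally, our bounds are worst-case guarantees, and we have not evaluated the algorithms empirically. Scaling them to large datasets will require lower exponents, in particular in Proposition 8.
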